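# Optimal Regret for Online Weakly DR-Submodular Optimization Under a Stochastic Budget

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper treats online maximization of the sum of a monotone $\rho$-weakly diminishing-returns (DR) submodular function and a monotone concave function, with i.i.d. linear costs and a budget $B$ for $T$ rounds. Feng, Yang, Zhang, and Zhang obtained $(1-\mathrm e^{-\rho})$-regret $O(T^{3/4})$ and constraint violation $O(T^{7/4}/B)$. We give an algorithm that never overspends and has regret $O(\sqrt T+T^2/B^2)$ for smooth utilities, using one gradient per round. A matching lower bound shows that this is the optimal dimension-free rate for algorithms with polynomially many queries. Without smoothness, the optimal rate is $\sqrt T+T^{7/4}/B^{3/2}$. Both rates are capped at $T$. If overspending is allowed, the regret is $O(\sqrt T)$ for every budget, with violation $O(\sqrt T)$ in any dimension and $O(\sqrt{B\log T}+\log^2T)$ in fixed dimension.

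**Key words:** online maximization; weakly DR-submodular; stochastic budget; regret; lower bound

## 1 Introduction

Many decisions must be taken before their value is known. In online optimization, a learner picks $x_t$ from a convex set $\mathcal X$ and only afterwards sees the utility $U_t$. For concave utilities, gradient ascent earns within $O(\sqrt T)$ of the best fixed action over $T$ rounds [1]. DR-submodular utilities are hard to maximize even offline, so the benchmark is discounted by a factor $\alpha$:

$$\alpha\max_{x}\sum_{t=1}^TU_t(x)-\sum_{t=1}^TU_t(x_t).$$

For monotone $\rho$-weakly DR-submodular functions, this quantity can be kept at $O(\sqrt T)$ with $\alpha=1-\mathrm e^{-\rho}$; see Refs. [2–4]. Sums of DR-submodular and concave functions were studied offline in Ref. [5].

Suppose now that actions also consume a budget $B$ at random prices with unknown mean. Feng et al. [6] studied this problem for weakly DR-submodular plus concave utilities. Their Theorems 1 and 2 give expected regret $O(T^{3/4})$ and violation $O(T^{7/4}/B)$, with $\sqrt T$ gradients per round. For DR-submodular utilities, Raut et al. [7] obtain regret $O(\sqrt T)$ and violation $\tilde O(T^{3/2}/B)$ with high probability, and Ref. [8] allows convex constraints. Nie et al. [9] reduce the number of gradients, with violation $O(T^{3/4})$.

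The strongest related bounds concern concave utilities. With regret $O(\sqrt T)$, the violation is $O(\sqrt T)$ under a fixed Slater margin [10], which here means $B=\Omega(T)$. Without a margin it is $O(\sqrt T\log T)$ [11] or $O(\sqrt{T\log T})$ [12]. A fixed margin also permits a hard budget with regret $\tilde O(\sqrt T)$ [13]. For general $B$, removing a violation of order $\sqrt T$ by shrinking the actions adds $T^{3/2}/B$ to the regret bound. This loss is unavoidable for the undiscounted regret of linear utilities (Remark 1), so a black-box reduction to that problem cannot do better.

In this work, we determine the price of respecting the budget in the model of Ref. [6]. For smooth utilities and polynomially many queries, the optimal dimension-free regret without violation is

$$\Theta\left(\sqrt T+\min\{T,\ T^2/B^2\}\right).$$

In particular, regret $O(\sqrt T)$ with no overspending is possible exactly when $B=\Omega(T^{3/4})$. This covers every budget for which the violation bound of Ref. [6] is sublinear. For smaller budgets we find the violation needed to keep the regret at $O(\sqrt T)$. We also give sharper bounds, tight up to logarithms, when few coordinates carry a cost.

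The upper bound rests on a linearization that retains a term quadratic in the current utility. That term absorbs the first-order loss from shrinking an action.

## 2 Preliminary

Write $[T]=\{1,\dots,T\}$. The order $\preceq$ and the operations $\vee$, $\wedge$, $|\cdot|$, and $[\cdot]_+$ act on vectors coordinatewise. The Euclidean norm is $\|\cdot\|$, and $\mathcal P_S$ is the projection onto $S$. For a real random variable $Y$, put $\|Y\|_{L^2}=(\mathbb EY^2)^{1/2}$.

Let $0<\rho\le1$. A continuously differentiable function $f$ on a box is *monotone* if $\nabla f\succeq0$. A monotone $f$ is *$\rho$-weakly DR-submodular* if $\nabla f(x)\succeq\rho\nabla f(y)$ whenever $x\preceq y$. Throughout, $\alpha=1-\mathrm e^{-\rho}$. We use $\rho/2\le\alpha\le\rho$ and $\rho/\alpha\ge1+\rho/2$. The letter $K$ denotes constants that depend at most on $\rho$ and may change from line to line.

Besides the inequalities of Hoeffding and Bernstein, we need the following result.

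**Fact 1 (Boucheron, Lugosi, and Massart [14])** Let $Z\ge0$ be a function of $m$ independent variables. Suppose there are $Z_1,\dots,Z_m$, with $Z_i$ not depending on the $i$-th variable, such that $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then, for $u>0$,

$$\Pr(Z\ge\mathbb EZ+u)\le\exp\left(-\frac{u^2}{2\mathbb EZ+2u/3}\right).$$

## 3 Problem Model

In round $t$, the learner plays $x_t\in\mathcal X$. It then gains access to $U_t$, observes a cost vector $c_t$, and pays $\langle c_t,x_t\rangle$.

**Assumption 1**

(1) The set $\mathcal X$ is compact and convex, and $0\in\mathcal X\subseteq\Omega$ for a box $\Omega\subseteq\mathbb R^n_+$.

(2) Each $U_t=f_t+\theta_t$ is nonnegative. On $\Omega$, both summands are monotone and continuously differentiable, $f_t$ is $\rho$-weakly DR-submodular, and $\theta_t$ is concave. Also $\|\nabla U_t\|\le C_1$ on $\mathcal X$. The function $U_t$ may depend on the earlier rounds.

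(3) The vectors $c_t\succeq0$ have a common unknown distribution with mean $c$, and each is independent of the earlier rounds. They satisfy $\|c_t\|\le C_2$ and vanish outside a fixed set of at most $k\ge1$ coordinates. The choice $k=n$ is always allowed.

The box makes explicit that functions are evaluated at $x\vee y$, as they also are in Ref. [6]. We distinguish two cases.

- In the **smooth case**, $\nabla U_t$ is $L$-Lipschitz on $\Omega$. We set $p=2$ and $\nu=2$.
- In the **general case**, nothing more is assumed. We set $p=3/2$ and $\nu=3$.

Smoothness is used only at points lying below a point of $\mathcal X$. For down-closed $\mathcal X$, smoothness on $\mathcal X$ therefore suffices.

**Observation 1** Let $D=\max_{x\in\mathcal X}\|x\|$. Measure actions in units of $D$, costs in units of $C_2D$, and utilities in units of $\max\{C_1D,LD^2\}$ (or $C_1D$ in the general case). We may thus assume $D,C_1,C_2\le1$, and $L\le1$ in the smooth case. A budget above $T$ is then vacuous, so we take $0<B\le T$ and put $b=B/T$.

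**Definition 1** Let $\tilde{\mathcal X}=\{x\in\mathcal X:\langle c,x\rangle\le b\}$. As in Ref. [6], the regret and the constraint violation are

$$\mathcal R_T^\rho=\alpha\max_{x\in\tilde{\mathcal X}}\sum_{t=1}^TU_t(x)-\sum_{t=1}^TU_t(x_t),\qquad \mathcal C_T=\sum_{t=1}^T\langle c,x_t\rangle-B.$$

Replacing $U_t$ by $U_t-U_t(0)$ can only increase the regret. We therefore assume $U_t(0)=0$, so that $0\le U_t\le1$ on $\mathcal X$.

With $\Lambda=\ln(3T)$, our bounds involve

$$\Delta=\min\left\{\sqrt T,\ k^{1/4}\sqrt B+\sqrt k\right\},$$

$$V=\min\left\{\sqrt T,\ \sqrt{B(\sqrt k+\Lambda)}+(\sqrt k+\Lambda)\Lambda\right\}.$$

Note that $\max\{1,\sqrt B\}\le\Delta\le V\le K\Lambda^2\Delta$, and that $\Delta=V=\sqrt T$ when $k\ge T$.

## 4 Proposed Algorithm

The algorithm combines an ascent direction, an estimated feasible set, and a pacing rule.

For a utility $U$, a point $x\in\mathcal X$, and $z\in[0,1]$, let $g_z=\nabla U(zx)$. Define

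$$\begin{array}{llll}
\text{smooth case:}&\xi_z=\langle g_z\wedge x,x\rangle,&w_z=\xi_z\,(g_z\wedge x),&\kappa=\rho^2U(x)/96;\\[2pt]
\text{general case:}&\xi_z=\langle g_z,x\rangle,&w_z=\xi_z\,((\xi_zg_z)\wedge x),&\kappa=0.
\end{array}$$

Put $J=[\rho/8,\rho/4]$, $\omega(z)=\mathrm e^{\rho(z-1)}+\kappa\mathbf 1_J(z)$, and $\chi=1+\kappa\rho^2/(8\alpha)$. The ascent direction is

$$H(U,x,z)=\frac{\omega(z)}{\chi}\,(g_z-zw_z).\tag{1}$$

The weight $\mathrm e^{\rho(z-1)}$ is the non-oblivious boosting of Zhang et al. [3], which goes back to Filmus and Ward [15]. We use it through the linearization viewpoint of Ref. [4]. The correction $w_z$ exploits the overlap between the iterate and the comparator. Feldman et al. [16] used this overlap offline to obtain density-dependent ratios.

For $m\in[T]$, define

$$d_m=\min\{\sqrt m,\ k^{1/4}\sqrt{bm}+\sqrt k\},\qquad M_m=bm+12d_m,$$

$$\ell_m=\ln(36m/M_m),\qquad\tau_m=M_m+\sqrt{2M_m\ell_m}+\ell_m.$$

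Since $12\le M_m\le13m$, we have $1\le\ell_m\le\ln(3m)$. With $S_m=\sum_{t\le m}c_t$, the estimated feasible set is

$$\mathcal X_m=\{x\in\mathcal X:\langle S_m,x\rangle\le\tau_m\}.$$

Optimistic estimates of the constraint also appear in Ref. [7]. The pacing rule compares the remaining budget with the remaining time, in the spirit of re-solving in revenue management [17].

**Algorithm 1 Corrected gradient ascent with pacing**

**Input:** $\mathcal X,T,B,k,\rho$, and a mode, *hard* or *soft*.

1. Play $x_1=v_1=0$, observe $c_1$, and set $B_1=B_2=B$.
2. For $m=1,2,4,\dots$ with $m<T$, form $\mathcal X_m$ and reset $v_{m+1}=0$. For each $t$ in the block $I_m=\{m+1,\dots,\min\{2m,T\}\}$:
   - Set $s_t=1$ in soft mode. In hard mode, set
   $$s_t=\min\left\{1,\ \frac{B_t}{1+b(T-t+1)}\right\}.$$
   - Play $x_t=s_tv_t$, observe $c_t$, and set $B_{t+1}=B_t-\langle c_t,x_t\rangle$.
   - Draw a fresh uniform $z_t\in[0,1]$, let $H_t=H(U_t,v_t,z_t)$, and set
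   $$v_{t+1}=\mathcal P_{\mathcal X_m}(v_t+H_t/\sqrt m).$$

A round uses one gradient, one projection, and at most two function values, at $v_t$ and at $0$. All queries lie in $\mathcal X$. Unlike the method of Ref. [6], the algorithm takes $\rho$ as an input.

## 5 Performance Analysis

**Lemma 1** Let $U$ be a utility normalized as in Section 3, and let $\beta=\rho^4/20000$. For $x,y\in\mathcal X$ and $s,z\in[0,1]$, we have $\|H(U,x,z)\|\le1$ and

$$\alpha U(y)-U(x)+\beta U(x)^\nu\le\int_0^1\langle H(U,x,z),y-x\rangle\,\mathrm dz,\tag{2}$$

$$U(x)-U(sx)\le(1-s)U(x)/\rho.\tag{3}$$

**Proof** In both cases $0\le\xi_z\le1$, so $0\preceq w_z\preceq g_z$. On $J$ we have $\omega\le\mathrm e^{-3\rho/4}+\rho/96\le1$, and elsewhere $\omega\le1$ trivially. Hence $\|H\|\le1$. Write $\varphi(z)=U(zx)$ and $u=U(x)$, so that $\varphi'(z)=\langle g_z,x\rangle$. The rest of the proof has five steps.

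*Step 1: A bound on the overlap.* Suppose that $0\preceq w\preceq g$ and $w_i^2\le\lambda g_ix_i$ for all $i$, where $\lambda\ge0$. If $y_i\le x_i$, then $w_iy_i\le g_iy_i$. Otherwise, $w_iy_i\le g_ix_i+\lambda y_i^2/4$ by the arithmetic-geometric mean inequality. Summing and using $\|y\|\le1$ gives

$$\langle g,x\wedge y\rangle\ge\langle w,y-x\rangle+\langle w,x\rangle-\lambda/4.$$

In the smooth case, $w_z$ satisfies the hypothesis with $\lambda=\xi_z^2$, and $\langle w_z,x\rangle=\xi_z^2$. In the general case it does so with $\lambda=\xi_z^3$, and

$$\langle w_z,x\rangle=\xi_z^3-\xi_z\sum_ix_i[\xi_zg_{z,i}-x_i]_+\ge\xi_z^3-\tfrac14\xi_z^3\|g_z\|^2\ge\tfrac34\xi_z^3.$$

Therefore

$$\langle g_z,x\wedge y\rangle\ge\langle w_z,y-x\rangle+E_z,\tag{4}$$

where $E_z=\frac34\xi_z^2$ in the smooth case and $E_z=\frac12\xi_z^3$ in the general case.

*Step 2: An inequality for each $z$.* We have

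$$\rho(U(y)-\varphi(z))\le\rho\big(U(y\vee zx)-U(zx)\big)\le\langle g_z,\,y-y\wedge zx\rangle.$$

The first inequality is monotonicity. For the second, integrate the weak DR inequality for $f$ along the segment from $zx$ to $y\vee zx$, and use concavity and monotonicity for $\theta$. Since $y\wedge zx\succeq z(y\wedge x)$, Formula (4) yields

$$\rho U(y)\le\langle g_z-zw_z,y-x\rangle+\rho\varphi(z)+\varphi'(z)-zE_z.\tag{5}$$

We will integrate this using

$$\int_0^1\rho\,\mathrm e^{\rho(z-1)}\mathrm dz=\alpha,\qquad\int_0^1\mathrm e^{\rho(z-1)}(\rho\varphi+\varphi')\,\mathrm dz=u.$$

*Step 3: Formula (2) in the general case.* Here $\xi_z=\varphi'(z)$, so Hölder's inequality gives

$$u^3\le\left(\int_0^1z\xi_z^3\,\mathrm dz\right)\left(\int_0^1z^{-1/2}\mathrm dz\right)^2=4\int_0^1z\xi_z^3\,\mathrm dz.$$

Integrating Formula (5) against $\mathrm e^{\rho(z-1)}\ge1/\mathrm e$ proves Formula (2), even with $1/(8\mathrm e)$ in place of $\beta$.

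*Step 4: Formula (2) in the smooth case.* Fix $z\in J$. Let $x'$ agree with $x$ on the coordinates where $g_{z,i}\ge x_i$, and vanish elsewhere. Then $\xi_z=\|x'\|^2+\langle g_z,x-x'\rangle$. Monotonicity and smoothness give

$$\begin{aligned}u&\ge U(zx+(1-z)x')\\&\ge\varphi(z)+(1-z)\langle g_z,x'\rangle-\tfrac12(1-z)^2\|x'\|^2\\&\ge\varphi(z)+(1-z)(\varphi'(z)-\xi_z).\end{aligned}$$

As $\varphi\ge0$ and $\rho\le1/(1-z)\le1+\rho/3$, it follows that

$$\rho\varphi(z)+\varphi'(z)\le(1+\rho/3)u+\xi_z\qquad(z\in J).$$

Now integrate Formula (5) against $\omega$. We have $\int_0^1\rho\omega=\alpha\chi$, and $\frac34z\omega(z)\ge\rho/32$ on $J$. With $\bar H=\int_0^1H(U,x,z)\,\mathrm dz$, we obtain

$$\alpha\chi U(y)\le\chi\langle\bar H,y-x\rangle+u+\frac{\kappa\rho}8\left(1+\frac\rho3\right)u+\int_J\left(\kappa\xi_z-\frac{\rho\xi_z^2}{32}\right)\mathrm dz.$$

The integrand is at most $8\kappa^2/\rho$, so the integral is at most $\kappa^2$. Moreover, $\rho/\alpha\ge1+\rho/2$ implies

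$$u+\frac{\kappa\rho}8\left(1+\frac\rho3\right)u\le\chi u-\frac{\kappa\rho^2u}{48}=\chi u-2\kappa^2.$$

Thus $\alpha U(y)-u+\kappa^2/\chi\le\langle\bar H,y-x\rangle$. Since $\chi\le2$, we have $\kappa^2/\chi\ge\beta u^2$.

*Step 5: Formula (3).* For $z\le z'$ we have $\varphi'(z)\ge\rho\varphi'(z')$, because this holds for both summands of $U$. Integrating over $z\in[0,s]$ and $z'\in[s,1]$ gives $(1-s)\varphi(s)\ge\rho s(u-\varphi(s))$. Hence

$$(1-s)u\ge(1-s+\rho s)(u-\varphi(s))\ge\rho(u-\varphi(s)).\qquad\square$$

**Lemma 2** Let $Z_m=\max_{x\in\tilde{\mathcal X}}\langle S_m,x\rangle$, $\sigma_m=\tau_m/\max\{\tau_m,Z_m\}$, and $e_t=[\langle c,v_t\rangle-b]_+$. Then

(1) $\sigma_m\tilde{\mathcal X}\subseteq\mathcal X_m$ and $\mathbb E[1-\sigma_m]\le1/\sqrt m$;

(2) $\sum_{t}\|e_t\|_{L^2}\le KV$, and $\|e_t\|_{L^2}\le KV/t$ for every $t$.

**Proof** Fix $m$ and drop it from subscripts. Put $\mu=mc$ and $A=bm$.

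*Step 1: A uniform deviation bound.* For $\lambda\in[0,1/2]$, let $\Xi_\lambda=\|[\,|S-\mu|-\lambda\mu]_+\|$. Points of $\mathcal X$ are nonnegative and have norm at most 1, so

$$|\langle S-\mu,x\rangle|\le\lambda\langle\mu,x\rangle+\Xi_\lambda\qquad(x\in\mathcal X).\tag{6}$$

Independence gives $\mathbb E\Xi_0^2\le m$. For $\lambda,u>0$, apply Bernstein's inequality to coordinate $i$ with deviation $a=\lambda\mu_i+u$:

$$\Pr(|S_i-\mu_i|\ge a)\le2\exp\left(-\frac{a^2}{2\mu_i+2a/3}\right)\le2\mathrm e^{-\lambda u/3}.$$

Integrating against $2u\,\mathrm du$ and summing over at most $k$ coordinates gives $\mathbb E\Xi_\lambda^2\le36k/\lambda^2$.

Choose $\lambda=0$ if $d=\sqrt m$, and $\lambda=\min\{1/2,k^{1/4}/\sqrt A\}$ otherwise. In either case, $\Theta=\lambda A+\Xi_\lambda$ satisfies $\|\Theta\|_{L^2}\le12d$.

*Step 2: Part (1).* The inclusion follows from the definitions and $0\in\mathcal X$. Formula (6) gives $Z\le A+\Theta$, so $\mathbb EZ\le M$.

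Let $x^\circ$ attain $Z$. Deleting $c_t$ from $S$ lowers $Z$ by an amount between $0$ and $\langle c_t,x^\circ\rangle\le1$, and these upper bounds sum to $Z$. Fact 1 therefore gives $\Pr(Z\ge M+\sqrt{2Mu}+u)\le\mathrm e^{-u}$. Replacing $u$ by $\ell+u$, we get

$$\Pr(Z\ge\tau+\sqrt{2Mu}+u)\le\mathrm e^{-\ell-u}.$$

Integration yields $\mathbb E[Z-\tau]_+\le\mathrm e^{-\ell}(\sqrt{2M}+1)\le2\sqrt M\,\mathrm e^{-\ell}$. Since $\tau\ge M$,

$$\mathbb E[1-\sigma]\le\frac{\mathbb E[Z-\tau]_+}{\tau}\le\frac{\sqrt M}{18m}\le\frac1{\sqrt m}.$$

*Step 3: Part (2).* For $x\in\mathcal X_m$, Formula (6) gives $(1-\lambda)(\langle\mu,x\rangle-A)\le\tau-A+\Theta$. Hence, for $t\in I_m$,

$$\|e_t\|_{L^2}\le V_m/m,\qquad V_m:=2\left(24d+\sqrt{2M\ell}+\ell\right).$$

From $M\ell\le36m/\mathrm e$ and $\ell\le\ln(3m)$ we get $V_m\le K\sqrt m$. From $\sqrt{M\ell}\le\sqrt{A\ell}+2(d+\ell)$ we get

$$V_m\le K\left(k^{1/4}\sqrt{bm}+\sqrt k+\sqrt{bm\Lambda}+\Lambda\right).$$

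There are at most $2\Lambda$ blocks, and $m$ doubles between them. Summing either bound shows that $\sum_mV_m\le KV$. Both claims follow, since $e_1=0$, $|I_m|\le m$, and $t\le2m$ on $I_m$. $\square$

**Lemma 3** Let $x^*$ maximize $\sum_tU_t$ over $\tilde{\mathcal X}$, and put $u_t=U_t(v_t)$. In either mode,

$$\mathbb E\sum_{t=1}^T\left(\alpha U_t(x^*)-u_t+\beta u_t^\nu\right)\le12\sqrt T.$$

**Proof** Fix a block. For every $y\in\mathcal X_m$, nonexpansiveness of the projection gives

$$\langle H_t,y-v_t\rangle\le\frac{\sqrt m}2\left(\|v_t-y\|^2-\|v_{t+1}-y\|^2\right)+\frac1{2\sqrt m},$$

where $v_{t+1}$ is taken before any reset. The sum over $I_m$ is at most $\sqrt m$.

Let $\bar H_t=\int_0^1H(U_t,v_t,z)\,\mathrm dz$. The vectors $\bar H_t-H_t$ are martingale differences with second moment at most 1. Thus $\mathbb E\langle\bar H_t-H_t,v_t\rangle=0$ and $\mathbb E\|\sum_{t\in I_m}(\bar H_t-H_t)\|\le\sqrt m$. Consequently,

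$$\mathbb E\max_{y\in\mathcal X_m}\sum_{t\in I_m}\langle\bar H_t,y-v_t\rangle\le2\sqrt m.$$

Apply Formula (2) with $y=\sigma_mx^*$. The Lipschitz bound gives $U_t(y)\ge U_t(x^*)-(1-\sigma_m)$. By Lemma 2 (1), the block contributes at most $3\sqrt m$ in expectation. The first round contributes at most 1, and $1+3\sum_m\sqrt m\le12\sqrt T$. $\square$

**Lemma 4** In hard mode, $B_t\ge0$ for all $t\le T+1$, and

$$\mathbb E\sum_{t=1}^T(1-s_t)^p\le K\left(\sqrt T+T\min\{1,V/B\}^p\right),$$

where $s_1$ is defined by the same rule as the other $s_t$.

**Proof** Put $W_t=1+b(T-t+1)$, $q_t=B_t/W_t$, and $Y_t=\langle c_t,v_t\rangle\in[0,1]$. If $B_t\ge0$, the payment is $s_tY_t\le q_t\le B_t$. This proves the first claim by induction.

The second claim is trivial when $V>B$, so assume $1\le V\le B$. Since $0\le s_t\le q_t$,

$$q_{t+1}-q_t=\frac{q_tb-s_tY_t}{W_{t+1}}\ge-\frac{e_t}{W_{t+1}}-\frac{s_t(Y_t-\langle c,v_t\rangle)}{W_{t+1}}.$$

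Also $1-q_1=1/W_1$. Therefore

$$1-s_t\le\frac1{W_1}+\sum_{i<t}\frac{e_i}{W_{i+1}}+|N_t|,\qquad N_t=\sum_{i<t}\frac{s_i(Y_i-\langle c,v_i\rangle)}{W_{i+1}}.\tag{7}$$

For $i\le T/2$ we have $W_{i+1}\ge B/2$. For $i>T/2$, Lemma 2 gives $\|e_i\|_{L^2}\le KbV/B$. Since $W_i=W_{i+1}+b\le2W_{i+1}$,

$$\frac b{W_{i+1}}\le2\ln\frac{W_i}{W_{i+1}},\qquad\frac b{W_{i+1}^2}\le2\left(\frac1{W_{i+1}}-\frac1{W_i}\right).$$

The process $N_t$ is a martingale, and $Y_i$ has conditional variance at most $\langle c,v_i\rangle\le b+e_i$. Splitting the sums at $T/2$ and using $\sum_i\|e_i\|_{L^2}\le KV$, we obtain

$$\left\|\sum_{i<t}\frac{e_i}{W_{i+1}}\right\|_{L^2}\le\frac{KV}B\left(1+\ln\frac{W_1}{W_t}\right),\qquad\mathbb EN_t^2\le\frac K{W_t}+\frac{KV}{B^2}\le\frac K{W_t}.$$

Let $j=T-t+1$, so that $W_1/W_t\le T/j$. Formula (7) now gives

$$\mathbb E(1-s_t)^p\le\|1-s_t\|_{L^2}^p\le K\left(\frac VB\right)^p\ln^p\frac{\mathrm eT}j+\frac K{(1+bj)^{p/2}}.$$

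The first terms sum to at most $KT(V/B)^p$. For $p=3/2$, the second terms sum to at most $KTB^{-3/4}\le KT(V/B)^{3/2}$, because $V\ge\sqrt B$.

For $p=2$, the second terms sum to at most $KT\Lambda/B$. If $V<\sqrt T$, then $V^2\ge B\Lambda$, so $T\Lambda/B\le T(V/B)^2$. If $V=\sqrt T$, then

$$T\Lambda/B\le T^2/B^2+\Lambda^2\le T(V/B)^2+K\sqrt T.\qquad\square$$

**Theorem 1** In hard mode, Algorithm 1 satisfies $\sum_t\langle c_t,x_t\rangle\le B$ on every run, and hence $\mathbb E[\mathcal C_T]\le0$. Moreover,

$$\mathbb E[\mathcal R_T^\rho]\le K\left(\sqrt T+T\min\{1,V/B\}^p\right).$$

In every dimension, the regret is thus $O(\sqrt T+T^2/B^2)$ in the smooth case and $O(\sqrt T+T^{7/4}/B^{3/2})$ in the general case.

**Proof** The budget claims follow from Lemma 4 and $\mathbb E\langle c_t,x_t\rangle=\mathbb E\langle c,x_t\rangle$. Since $1/p+1/\nu=1$, Formula (3) and Young's inequality give

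$$u_t-U_t(x_t)\le\frac{(1-s_t)u_t}\rho\le\beta u_t^\nu+K(1-s_t)^p.$$

Therefore

$$\mathcal R_T^\rho\le\sum_t\left(\alpha U_t(x^*)-u_t+\beta u_t^\nu\right)+K\sum_t(1-s_t)^p.$$

Lemmas 3 and 4 complete the proof. $\square$

**Theorem 2** In soft mode, for every budget and in both cases,

$$\mathbb E[\mathcal R_T^\rho]\le12\sqrt T,\qquad\mathbb E[\mathcal C_T]\le\mathbb E\sum_{t=1}^T[\langle c,x_t\rangle-b]_+\le KV.$$

The violation is always $O(\sqrt T)$. For fixed $k$, it is also $O(\sqrt{B\log T}+\log^2T)$.

**Proof** Here $x_t=v_t$, so the bounds follow from Lemma 3 and Lemma 2 (2). $\square$

We turn to optimality. Call a possibly randomized algorithm *polynomial-query* if it accesses the utilities only through values and gradients at points of $\Omega$, and its total number of queries is bounded by a polynomial in $n$ and $T$. Its computation is otherwise unrestricted. Both Algorithm 1 and the method of Ref. [6] are of this kind.

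The next proof couples an Assouad-type testing argument for the costs with a hidden-set construction for the utility. The latter follows the symmetry-gap method of Vondrák [18]; see Harshaw et al. [19] for a related construction for weakly submodular set functions.

**Theorem 3** For each $\rho\in(0,1]$ there is $\varepsilon>0$ with the following property. Fix $T$, $0<B\le T$, $k\ge2$, and one of the two cases. Suppose a polynomial-query algorithm has $\mathbb E[\mathcal C_T]\le\varepsilon\Delta$ on all normalized instances with these parameters, in all dimensions $n$. Then on some such instance,

$$\mathbb E[\mathcal R_T^\rho]\ge\varepsilon\left(\sqrt T+T\min\{1,\Delta/B\}^p\right).$$

**Proof** It suffices to obtain each of the two terms on average over a random instance. We take $\theta_t=0$ throughout and proceed in five steps.

*Step 1: The term $\sqrt T$.* Take zero costs, $M=\lceil2/\alpha\rceil$, and

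$$\mathcal X=\Big\{x\in\mathbb R_+^{T\times M}:\sum_lx_{t,l}\le T^{-1/2}\text{ for all }t\Big\}.$$

Let $U_t(x)=x_{t,l_t}$, with independent uniform $l_t\in[M]$. The best fixed action earns $\sqrt T$, while the learner earns at most $\sqrt T/M$ in expectation. The expected regret is at least $\alpha\sqrt T/2$.

If $B>T/8$, the second term of the theorem is $O(\sqrt T)$ and we are done. Assume from now on that $B\le T/8$.

*Step 2: The action set and the costs.* Let

$$r=\left\lfloor\min\{k/2,\ T,\ (T/(8B))^2\}\right\rfloor\ge1,$$

and let $M,N$ be integers chosen below. The box $\Omega$ consists of the points

$$x=\left(\frac u{2\sqrt r},\frac w{2\sqrt N}\right),\qquad u\in[0,1]^{r\times2},\quad w\in[0,1]^{N\times M}.$$

Define

$$a(x)=\frac1r\sum_{i,l}u_{i,l},\qquad y(x)=\frac1N\sum_{j,l}w_{j,l},\qquad\mathcal X=\{x\in\Omega:y(x)\le a(x)\}.$$

On $\mathcal X$ we have $y\le a\le2$, so $\|x\|^2\le(a+y)/4\le1$.

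In each of the $r$ pairs of $u$-coordinates, independently and uniformly, label one coordinate cheap and the other dear. Put

$$\pi_-=\frac{2b}{\sqrt r},\qquad\pi_+=\left(\sqrt{\pi_-}+\frac1{4\sqrt T}\right)^2.$$

The vector $c_t$ equals the unit vector of each cheap coordinate with probability $\pi_-$, and that of each dear coordinate with probability $\pi_+$. Otherwise it is zero. This is a valid distribution, since $r(\pi_-+\pi_+)\le6b\sqrt r+r/(8T)<1$. Let

$$\Gamma=\frac{T\sqrt r}2(\pi_+-\pi_-)=\frac{\sqrt2}4r^{1/4}\sqrt B+\frac{\sqrt r}{32}.$$

Whichever term attains the minimum defining $r$, we have $\Gamma\ge\Delta/K$. Choose $\varepsilon$ small enough that $\varepsilon\Delta\le\Gamma/8$.

*Step 3: Small violation forces small actions.* Let the utility be independent of the labels. Exchanging the labels in one pair gives two laws of $c_t$ with Hellinger affinity

$$1-(\sqrt{\pi_+}-\sqrt{\pi_-})^2=1-\frac1{16T}.$$

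For $T$ samples, the affinity is at least $15/16$. The total variation distance is therefore at most $\sqrt{1-(15/16)^2}<1/2$. Averaging over the two labelings shows that, in every round and every pair,

$$\mathbb E[u_{i,\mathrm{cheap}}-u_{i,\mathrm{dear}}]\le1/2.$$

Now

$$T\langle c,x\rangle=\left(B+\frac\Gamma2\right)a(x)-\frac\Gamma{2r}\sum_i(u_{i,\mathrm{cheap}}-u_{i,\mathrm{dear}}).$$

With $\bar a=\frac1T\sum_t\mathbb Ea(x_t)$, the violation hypothesis gives $(B+\Gamma/2)\bar a-\Gamma/4\le B+\Gamma/8$. Hence

$$1-\bar a\ge\gamma:=\frac\Gamma{8B+4\Gamma}\ge\frac{\min\{1,\Delta/B\}}K.\tag{8}$$

*Step 4: The utility.* Set

$$M=\left\lceil\frac{42\mathrm e}{\rho\gamma}\right\rceil,\qquad\eta_0=\frac{10}{\rho M}<\frac14,\qquad\delta=\frac{M^{1-p}}8.$$

Draw independent uniform $l_1,\dots,l_N\in[M]$. Let $y_1=\frac1N\sum_jw_{j,l_j}\in[0,1]$ and $y_0=y-y_1$. Define

$$\psi(s)=\begin{cases}\mathrm e^{-\rho s},&0\le s\le2,\\ \mathrm e^{-2\rho}[1-\rho(s-2)/2]_+^2,&s\ge2.\end{cases}$$

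This function is convex, has a 1-Lipschitz derivative, and satisfies $0\le\rho\psi\le-\psi'\le1$. It vanishes for $s\ge2+2/\rho$. Put

$$h_\eta(y_0,y_1)=1-(1-[y_1-\eta]_+)\,\psi(y_0+\min\{y_1,\eta\}),\qquad h=\frac1{\eta_0}\int_{\eta_0}^{2\eta_0}h_\eta\,\mathrm d\eta.$$

Every round uses $U=\delta h(y_0,y_1)$. Note that $U(0)=0$ and $0\le U\le\delta$.

We check that $U$ is admissible. Both partial derivatives of $h_\eta$ lie in $[0,1]$, and $\partial_0h_\eta$ is nonincreasing in both variables. The other derivative is

$$\partial_1h_\eta=\begin{cases}-\psi'(y_0+y_1),&y_1<\eta,\\ \psi(y_0+\eta),&y_1>\eta.\end{cases}$$

It is nonincreasing within each region. Across the regions, for $y_0\le y_0'$ and $y_1<\eta$,

$$-\psi'(y_0+y_1)\ge\rho\psi(y_0+y_1)\ge\rho\psi(y_0'+\eta).$$

Averaging over $\eta$ preserves these inequalities. Each partial derivative of $U$ is a fixed nonnegative multiple of $\partial_0h$ or $\partial_1h$. Thus $U$ is monotone and $\rho$-weakly DR-submodular.

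After averaging, $\partial_0h$ is 1-Lipschitz in each variable. The derivative $\partial_1h$ is 1-Lipschitz in $y_0$ and $(1+1/\eta_0)$-Lipschitz in $y_1$. As functions of $x$, the forms $y_0$ and $y_1$ have orthogonal gradients of norms $2\sqrt{M-1}$ and $2$. Therefore $\|\nabla U\|\le2\delta\sqrt M\le1$, and $\nabla U$ has Lipschitz constant at most

$$4\delta\left(M+2\sqrt M+1+1/\eta_0\right)\le8\delta M.$$

The right side equals 1 in the smooth case, as required.

*Step 5: The indices stay hidden.* Let $U^0=\delta(1-\psi(y))$, which does not depend on the $l_j$. Fix a point of $\Omega$.

If $y\ge3+2/\rho$, then $y_0\ge2+2/\rho$, so both $U$ and $U^0$ have value $\delta$ and zero gradient. Otherwise, $\mathbb Ey_1=y/M\le\eta_0/2$, and Hoeffding's inequality gives $\Pr(y_1\ge\eta_0)\le\mathrm e^{-N\eta_0^2/2}$. When $y_1<\eta_0$, the values and gradients of $U$ and $U^0$ again agree.

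Run the algorithm on $U^0$, with the same costs and internal randomness. The points it queries or plays are independent of the $l_j$, and their number is bounded by a polynomial in $N$ when the other parameters are fixed. For large $N$, a union bound shows that $U$ and $U^0$ agree in value and gradient at all these points with probability at least $1-1/M$. On that event the two runs coincide.

Using $y\le a\le2$ on $\mathcal X$, and then the tangent to $1-\mathrm e^{-\rho a}$ at $a=1$, we obtain

$$\frac1{\delta T}\sum_t\mathbb EU(x_t)\le\frac1T\sum_t\mathbb E\left[1-\mathrm e^{-\rho a(x_t)}\right]+\frac1M\le\alpha-\rho\mathrm e^{-\rho}(1-\bar a)+\frac1M.$$

For the comparator, let $u$ indicate the cheap coordinates and let $w$ indicate the positions $(j,l_j)$. This point has $a=y=1$ and mean cost exactly $b$. Its utility is $\delta h(0,1)\ge\delta(1-2\eta_0)$. Since $2\alpha\eta_0\le20/M$, Formula (8) gives

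$$\mathbb E[\mathcal R_T^\rho]\ge\delta T\left(\frac{\rho\gamma}{\mathrm e}-\frac{21}M\right)\ge\frac{\delta T\rho\gamma}{2\mathrm e}\ge\frac{T\gamma^p}K.$$

Together with Step 1, this proves the theorem. $\square$

**Corollary 1** Consider polynomial-query algorithms, with no restriction on $n$ or $k$. Subject to $\mathbb E[\mathcal C_T]\le0$, or to never overspending, the minimax regret is

$$\Theta\left(\sqrt T+T\min\{1,\sqrt T/B\}^p\right).$$

It is $O(\sqrt T)$ exactly when $B=\Omega(T^{3/4})$ in the smooth case, and exactly when $B=\Omega(T^{5/6})$ in the general case. For budgets of smaller order, the least worst-case expected violation compatible with regret $O(\sqrt T)$ is $\Theta(\sqrt T)$.

**Proof** Use $V\le\sqrt T$ in Theorems 1 and 2, and take $k\ge\max\{2,T\}$ in Theorem 3. $\square$

**Remark 1** Apply Steps 2 and 3 to the linear utility $a(x)/3$. Formula (8) shows that its *undiscounted* regret is at least $T\gamma/3$. For $k\ge T$ and $\sqrt T\le B\le T/8$, this is $\Omega(T^{3/2}/B)$. Theorem 1 therefore cannot follow from a worst-case bound for constrained online linear optimization. At $B=T^{3/4}$, that route gives at best $T^{3/4}$, whereas Theorem 1 gives $\sqrt T$ in the smooth case.

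## 6 Conclusion

For weakly DR-submodular plus concave utilities with i.i.d. linear costs, we have determined the dimension-free regret attainable without overspending, for every budget and with or without smoothness. We have also determined the violation that square-root regret requires when the budget is small. These rates are tight up to factors depending only on $\rho$. When only $k$ coordinates carry a cost, the upper and lower bounds agree up to powers of $\log T$. The lower bounds concern polynomial-query algorithms in large ambient dimension, and no optimality is claimed when $n$ itself is fixed.
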